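# Testing the Calibration of Credal Predictors: Impossibility and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A credal predictor reports a convex set of class distributions for each input, typically the convex hull of an ensemble. It is called calibrated if some instance-dependent combination of the ensemble members is calibrated. We determine when this hypothesis can be tested with distribution-free Type I error control, and at what cost. With one label per instance, it cannot: we characterise the alternatives against which every valid test is powerless, and they include predictors with constant calibration error. Two labels per instance give consistency, but not uniform power. With $n$ instances and $m$ labels each, the smallest uniformly detectable calibration error has order
$$\frac1{\sqrt n}+\frac1m+\frac1{\sqrt{m\log n}}.$$
The bounds match for all $n$ and $m$, cover smooth binary, classwise and kernel calibration errors, and do not depend on the ensemble size. They are attained by a test that is valid in finite samples.

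## 1 Introduction

A prediction can be uncertain because the outcome is random, or because the model has not learnt enough. Credal predictors keep these two sources apart by returning a set of distributions. Each element describes the randomness of the label, and the extent of the set describes what the model does not know. Before such a set informs a decision, it should be checked against data.

Consider a clinic that grades skin lesions with an ensemble of classifiers. No single member needs to be reliable everywhere, but the clinic may ask that some way of combining them be calibrated. Mortier et al. (2023) formulated this requirement as a hypothesis test with constant weights. Jürgens et al. (2025) allowed the weights to depend on the instance. This version is a necessary condition for the sets to contain the true class probabilities. Their procedure learns a weight function and then tests the combined predictor.

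What does a rejection mean, though? The ensemble may be at fault, or the learner may have missed the right weights. To our knowledge, it has remained open whether any test can separate these explanations, and how much data it would need.

**Our contributions.** We answer both questions.

- With one label per instance, a valid test can detect exactly the failures of a weaker property, the one guaranteed by Venn predictors. With two labels, every positive calibration error is eventually detected (Theorem 2).
- We find the minimax separation rate for every number of instances and labels (Theorem 4). In particular, uniform power at error $\varepsilon$ requires order $1/\varepsilon$ labels on a single instance, however many instances are available.
- Smoothness offers little relief. With one label, testing is nearly as hard as learning the true class probabilities (Theorem 5).
- Spreading labels unevenly across instances gives a polynomial saving in their total number (Theorem 6).

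Section 2 sets up the problem, and Section 3 presents the tests and their guarantees. Sections 4 and 5 cover earlier work and limitations. Proofs are collected in Appendix A.

## 2 Preliminaries

Let $\Delta\subset\mathbb R^K$ be the probability simplex, and identify the $K$ classes with its vertices $e_1,\dots,e_K$. The norm $\|\cdot\|$ is Euclidean. The feature $X$ takes values in a standard Borel space. We write $P$ for the law of $(X,Y)$ and $\eta(x)=\mathbb E[Y\mid X=x]$.

The data consist of $n\ge2$ independent instances. Each comes with $m\ge1$ labels $Y_1,\dots,Y_m$, drawn independently from $\eta(X)$, with mean $\bar Y$. An empirical average over instances is written $\hat{\mathbb E}$.

### 2.1 Credal Predictors and Calibration

An ensemble of measurable classifiers $f_1,\dots,f_M$ with values in $\Delta$ defines the credal set $\mathcal C(x)=\operatorname{conv}\{f_1(x),\dots,f_M(x)\}$. A *selection* is a predictor $V=\sum_j\lambda_j(X)f_j(X)$ with measurable convex weights. The hypothesis of Jürgens et al. (2025) is
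$$H_0:\quad\text{some selection satisfies }\mathbb E[Y\mid V]=V.$$

Fix a level $\alpha\in(0,1/4]$. A test may use the features, the labels and full knowledge of the ensemble. It is *valid* if it rejects with probability at most $\alpha$ under every $P$ that satisfies $H_0$.

### 2.2 Calibration Errors

Given a class $\mathcal G$ of *witnesses* $g:\Delta\to\mathbb R^K$, the calibration error of $V$ is
$$\operatorname{CE}(V)=\sup_{g\in\mathcal G}\mathbb E\langle g(V),\eta(X)-V\rangle .$$
This is weighted calibration in the sense of Gopalan et al. (2022). There are three standard choices.

- **Smooth error** (Kakade and Foster, 2008): all $1$-Lipschitz $g$ with $\|g(v)\|\le1$.
- **Classwise smooth error:** $g(v)=K^{-1/2}(h_1(v_1),\dots,h_K(v_K))$, with each $h_j$ being $1$-Lipschitz and bounded by $1$.
- **Kernel error** (Widmann et al., 2019): all $g$ with $\sum_j\|g_j\|_{\mathcal H}^2\le1$, where $\mathcal H$ is the reproducing kernel Hilbert space of a Gaussian or Laplace kernel.

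The *credal calibration error* is $D(P)=\inf_V\operatorname{CE}(V)$. In this infimum, the weights may also use an independent uniform random variable. Proposition 1 shows that this makes no difference when $X$ has no atoms. Clearly $H_0$ implies $D(P)=0$.

## 3 Credal Calibration Tests

### 3.1 Basic Concepts

**Separation rate.** Let $\varepsilon^*(n,m)$ be the infimum of those $\varepsilon$ for which every ensemble admits a valid test with power at least $1-\alpha$ whenever $D(P)\ge\varepsilon$. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $K$, $\mathcal G$ and $\alpha$.

We use the following conditions.

**Assumption 1.** $\mathcal G$ is a convex, symmetric set of continuous maps with $\|g(v)\|\le1$, and is compact in the supremum norm.

**Assumption 2.** For some $A$ and $p\in(0,2)$, and every $u>0$, $\mathcal G$ has a supremum-norm $u$-net of size at most $\exp(Au^{-p})$.

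**Assumption 3.** For some $g^*\in\mathcal G$ and $t_0\in(0,1)$, the function $\gamma(t)=\langle g^*(te_1+(1-t)e_2),e_1-e_2\rangle$ is $C^2$ near $t_0$, with $\gamma(t_0)=0<\gamma'(t_0)$.

Assumption 1 is in force throughout. Assumption 2 holds with $p=1$ for the binary smooth error and the classwise error. It holds with any $p>0$ for the Gaussian kernel, and with $p=2(K-1)/K$ for the Laplace kernel (Birman and Solomjak, 1967). Theorem 7 treats the smooth error with $K\ge3$.

Assumption 3 is used only for lower bounds. It asks for one witness that changes sign, which excludes merely comparing the mean prediction with the mean label. In our examples, an affine function or a difference of two kernel sections will do.

**Witnesses in place of weights.** The weights are arbitrary functions of the features and cannot be estimated uniformly well. We remove them by duality. Define
$$\psi_g(x,z)=\min_{v\in\mathcal C(x)}\langle g(v),z-v\rangle,\qquad z\in\mathbb R^K.$$

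**Proposition 1.** *We have $D(P)=\sup_{g\in\mathcal G}\mathbb E\,\psi_g(X,\eta(X))$. If $X$ is atomless, deterministic selections give the same infimum $D(P)$.*

For a single classifier, $\psi_g$ is affine in $z$, so a label can stand in for $\eta(X)$ without bias. For a credal set, $\psi_g$ has kinks where the minimiser jumps. These kinks are the source of the difficulty.

### 3.2 Testing with One or Two Labels

Call $P$ *Venn-calibrated* if there is a random vector $V\in\mathcal C(X)$, possibly depending on the label, with $\mathbb E[Y\mid V]=V$. This is the form of validity enjoyed by Venn predictors (Vovk and Petej, 2014).

**Theorem 2.**

1. *Let $m=1$. If $X$ is atomless and $P$ is Venn-calibrated, every valid test rejects $P$ with probability at most $\alpha$, for every $n$.*
2. *Let $m=1$. There are valid tests whose power tends to one at every $P$ that is not Venn-calibrated.*
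3. *Let $m=2$. Under Assumption 2, there are valid tests whose power tends to one at every $P$ with $D(P)>0$.*

Here is an undetectable alternative. Let $Y$ be a fair coin independent of $X$. Suppose the predicted set for the positive class is $\{0.4\}$ on half of the population and $[0,1]$ on the other half. Every selection has $\mathbb E[Y\mid V]=(1/2,1/2)$, so $H_0$ fails. The witness $g(v)=(1/2,1/2)-v$ shows that the smooth error is at least $0.01$.

Now predict $0.4$ on the first half and on half of the negative examples in the second, and predict $2/3$ on the remainder. This label-dependent rule is calibrated. Hence any procedure that rejects this example with probability above $\alpha$ also exceeds its level under some distribution in $H_0$.

### 3.3 The Minimax Rate

Substituting $\bar Y$ for $\eta(X)$ in $\psi_g$ can cause a bias of order $m^{-1/2}$. The next result trades a smaller bias for a larger range.

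**Proposition 3.** *There is a constant $C_1$ with the following property. For each integer $0\le L\le m/K$, put $b_L=C_1/(L+1)$ and $\Lambda=C_1\exp(C_1L^2/m)$. There is a linear map $T$, from continuous functions $h$ on $[-4,4]^K$ to functions of $m$ labels, such that:*

*(a) $|Th|\le\Lambda\|h\|_\infty$.*

*(b) If $h$ is $1$-Lipschitz and the labels are i.i.d. with mean $z$, then $|\mathbb E\,Th-h(z)|\le b_L$.*

*(c) If $h$ is $1$-Lipschitz, then $|Th-h(\bar Y)|\le b_L+\Lambda/\sqrt m$.*

**Algorithm 1** (credal calibration test).

1. Set $L=\min\{\lfloor m/K\rfloor,\lfloor c_0\sqrt{m\log n}\rfloor\}$ for a small constant $c_0$. Give each instance the score $S_g=T[\psi_g(X,\cdot)]$.
2. Split the instances into parts of sizes $\lfloor n/2\rfloor$ and $n_2=\lceil n/2\rceil$.
3. Choose $\hat g\in\mathcal G$ to maximise the mean score on the first part.
4. Reject if the mean of $S_{\hat g}$ on the second part exceeds $b_L+B\sqrt{2\log(1/\alpha)/n_2}$, where $B=\sqrt2+b_L+\Lambda/\sqrt m$.

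**Theorem 4.** *Under Assumptions 2 and 3, for all $n\ge2$ and $m\ge1$,*
$$\varepsilon^*(n,m)\asymp r_{n,m}:=\frac1{\sqrt n}+\frac1m+\frac1{\sqrt{m\log n}}.$$
*Algorithm 1 attains the upper bound, and it is valid however $\hat g$ is chosen from the first part. The lower bound holds already for two ensemble members and atomless features.*

The first term is ordinary sampling error. The second arises because $m$ labels reveal only $m$ moments of the distribution of $\eta(X)$. The third arises because high moments are too noisy to use. Since the algorithm learns a witness, a poor optimiser can reduce its power but cannot inflate its Type I error.

### 3.4 Smoothness, Unequal Designs and Many Classes

One might hope to avoid repeated labels by assuming that nearby instances behave alike. Testing then becomes possible, but essentially at the rate of nonparametric regression.

**Theorem 5.** *Let Assumptions 2 and 3 hold, and let $m=1$. Restrict both hypotheses to features in $[0,1]^d$ with $\|\eta(x)-\eta(x')\|\le H\|x-x'\|^s$, where $s\in(0,1]$ and $H\ge6$. For large $n$, the separation rate lies between $c\,n^{-s/(2s+d)}/\log n$ and $C\,n^{-s/(2s+d)}$. Here the constants may also depend on $s,d,H$.*

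By Theorem 4, the best design with equally many labels per instance uses $nm\asymp\varepsilon^{-4}/\log(1/\varepsilon)$ labels. Unequal designs do better.

**Theorem 6.** *Under Assumption 2, for every $\varepsilon\in(0,1)$ there is a non-adaptive design with $O(\varepsilon^{-2-p})$ labels in total, and a valid test with power at least $1-\alpha$ whenever $D(P)\ge\varepsilon$.*

For the Gaussian kernel, this exponent is arbitrarily close to $2$, the exponent for a single classifier. Finally, we consider the smooth error with many classes, where Assumption 2 fails.

**Theorem 7.** *For the smooth error with $K\ge3$, we have $\varepsilon^*(n,m)\asymp r_{n,m}$ whenever $m\le n^{1/(K-1)}$. For all $m$,*
$$(n\log n)^{-1/(K-1)}+r_{n,m}\ \lesssim\ \varepsilon^*(n,m)\ \lesssim\ n^{-1/(K-1)}\ell_n+m^{-1/2},$$
*where $\ell_n=\log n$ if $K=3$ and $\ell_n=1$ otherwise.*

## 4 Related Work

The closest works are Mortier et al. (2023) and Jürgens et al. (2025), who introduced the testing problem and gave procedures based on fitted weights. Theorem 2 does not conflict with guarantees that assume the weights are learnt successfully. It shows that some such assumption is unavoidable for instance-dependent weights.

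For a single classifier, Hu et al. (2024) test binary calibration with $O(\varepsilon^{-2})$ samples, and Gopalan et al. (2024) prove lower bounds exponential in the number of classes. Błasiok et al. (2023) use label-dependent couplings and duality to define a lower distance to calibration. It vanishes exactly when the classifier is calibrated, whereas Section 3.2 shows that the analogous statement fails for credal sets. Qiao (2026) proves hardness results for estimating calibration distance. Our proof of Theorem 2(1) adapts the random-support argument of Barber (2020) so that it preserves exact calibration.

Johnson et al. (2024) use pairs of labels to measure a model's squared distance from $\eta$, and we use their identity in Theorem 2(3). Ahdritz et al. (2025) use repeated labels to calibrate second-order distributions.

The terms $1/m$ and $1/\sqrt{m\log n}$ also occur in learning a population of Bernoulli parameters (Tian et al., 2017; Vinayak et al., 2019). Polynomial debiasing and moment matching go back to Lepski et al. (1999) and Cai and Low (2011). Han and Shiragur (2021) give related approximations with bounded coefficients, and Han and Niles-Weed (2024) bound centred symmetric polynomials like those in Appendix A.3. Testing with a learnt witness follows Kübler et al. (2022), and Theorem 6 uses multilevel Monte Carlo (Giles, 2008).

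## 5 Discussion

An audit with one label per instance can refute Venn calibration and nothing stronger. Benchmarks for credal predictors therefore need repeated labels, and Theorem 6 suggests concentrating the repetitions on a small share of the instances.

**Future work.** Theorem 4 is sharp up to constants, but Theorems 5 and 7 leave logarithmic gaps, and we do not know whether the exponent in Theorem 6 is optimal. We have not tracked the dependence on $K$ or analysed the cost of maximising over witnesses. Confidence calibration uses discontinuous witnesses and falls outside Assumption 1.

## Appendix A: Proofs

Three facts follow directly from the definition of $\psi_g$. The function $\psi_g(x,\cdot)$ is $1$-Lipschitz. It is bounded by $\sqrt2$ on $\Delta$. On $[-4,4]^K$, we have $|\psi_g-\psi_{g'}|\lesssim\|g-g'\|_\infty$.

**Lemma 8.** *Let Assumption 2 hold. Suppose that functions $h_g$ of an observation satisfy $|h_g-h_{g'}|\le B\|g-g'\|_\infty$ and $\mathbb E\sup_gh_g^2\le B^2\delta^2$, with $\delta\le1$. Then, for $n$ i.i.d. observations,*
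$$\mathbb E\sup_g|\hat{\mathbb E}h_g-\mathbb Eh_g|\lesssim B\delta^{1-p/2}/\sqrt n .$$

*Proof.* Let $B\hat\delta$ be the empirical $L^2$ norm of $\sup_g|h_g|$. Symmetrisation and Dudley's entropy integral bound the left side by a constant times
$$\frac B{\sqrt n}\,\mathbb E\int_0^{\hat\delta}\sqrt{1+Au^{-p}}\,du\lesssim\frac B{\sqrt n}\,\mathbb E\big(\hat\delta+\hat\delta^{1-p/2}\big).$$
Since $\mathbb E\hat\delta^2\le\delta^2$, Jensen's inequality finishes the proof. ∎

### A.1 Proof for Proposition 1

Appending the uniform variable to $X$ makes it atomless and leaves the supremum unchanged. It therefore suffices to treat atomless $X$ and deterministic selections.

Every selection satisfies $\langle g(V),\eta-V\rangle\ge\psi_g(X,\eta)$, which gives the inequality "$\ge$".

For the converse, take a $u$-net $g_1,\dots,g_N$ of $\mathcal G$, and let
$$\mathcal S=\big\{(\mathbb E\langle g_i(V),\eta-V\rangle)_{i\le N}:V\text{ a selection}\big\}.$$
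This bounded set is convex. Indeed, given $V,V'$ and $t\in[0,1]$, Lyapunov's convexity theorem provides a set of features carrying a fraction $t$ of each of the $2N$ integrals. Use $V$ on that set and $V'$ elsewhere.

For convex weights $\theta$, write $g_\theta=\sum_i\theta_ig_i\in\mathcal G$. The minimax theorem gives
$$\inf_{s\in\mathcal S}\max_is_i=\max_\theta\inf_V\mathbb E\langle g_\theta(V),\eta-V\rangle=\max_\theta\mathbb E\,\psi_{g_\theta}(X,\eta).$$
The last step uses a measurable pointwise minimiser. One exists because the objective is measurable in $x$ and continuous on the compact set of ensemble weights. Thus $D(P)\le\sup_g\mathbb E\psi_g+\sqrt2u$. Let $u\to0$. ∎

### A.2 Proof for Theorem 2

**Part 1.** Let $(X,Y,V)$ exhibit Venn calibration. Build a random *cluster* by drawing $V$ and then, for each class $y$ with $V_y>0$, drawing $X^y$ from the law of $X$ given $V$ and $Y=e_y$. The cluster is the probability measure
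$$\sum_yV_y\,\delta_{(X^y,e_y)}.$$
Its expectation is $P$, since $\Pr(Y=e_y\mid V)=V_y$. Almost surely, $V\in\mathcal C(X^y)$ at each of its points, and the constant prediction $V$ is calibrated on it.

Let $P'$ be the average of $N$ independent clusters. For each fixed $x$,
$$\mathbb E[V_y\mathbf 1\{X^y=x\}]\le P(X=x)=0.$$
Different clusters therefore almost surely have disjoint feature supports. Predicting each cluster's own $V$ on its support defines a deterministic calibrated selection, so $P'$ satisfies $H_0$.

A sample of size $n$ from $P'$ uses distinct clusters with probability at least $1-n^2/N$. Given this event, and averaging over $P'$, its law is $P^n$. A valid test thus rejects $P$ with probability at most $\alpha+n^2/N$. Let $N\to\infty$.

**Part 2.** Take $\mathcal G$ to be the Gaussian kernel class, whose span is dense in $C(\Delta;\mathbb R^K)$. Put $D_1=\sup_g\mathbb E\,\psi_g(X,Y)$. Venn calibration, and hence also $H_0$, implies $D_1=0$.

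Conversely, suppose $D_1=0$. Apply Proposition 1 with $(X,Y)$ as the feature. This gives $V_j\in\mathcal C(X)$ with $\sup_g\mathbb E\langle g(V_j),Y-V_j\rangle\to0$.

Let $F=(f_1(X),\dots,f_M(X))$. The triples $(F,Y,V_j)$ lie in a compact space, so a subsequence converges in law to some $(F,Y,V)$. The closed condition $V\in\operatorname{conv}F$ is preserved, and $\mathbb E\langle g(V),Y-V\rangle=0$ for all $g\in\mathcal G$. By density, $\mathbb E[Y\mid V]=V$. Drawing $V$ from its conditional law given $(F,Y)$ shows that $P$ is Venn-calibrated.

Now reject when $\sup_g\hat{\mathbb E}\psi_g(X,Y)>C/\sqrt n$. By Lemma 8 and Markov's inequality, this test is valid for large $C$, and its power tends to one whenever $D_1>0$.

**Part 3.** Embed the feature space measurably in $\mathbb R$. On half of the data, fit a universally consistent regression estimate $\hat\eta$ with values in $\Delta$ (Stone, 1977). Then $R=\mathbb E_X\|\hat\eta(X)-\eta(X)\|^2$ tends to zero in probability for every $P$. On the other half, compute
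$$\hat D=\sup_g\hat{\mathbb E}\,\psi_g(X,\hat\eta(X)),\qquad\hat R=\hat{\mathbb E}\langle Y_1-\hat\eta(X),Y_2-\hat\eta(X)\rangle .$$
Given $\hat\eta$, the statistic $\hat R$ is an average of bounded variables with mean $R$.

Let $t_n=Cn^{-1/4}$ with $C$ large. By Proposition 1, Lemma 8 and Markov's inequality, with probability at least $1-\alpha n^{-1/4}$,
$$|\hat D-D(P)|\le t_n+\sqrt R\quad\text{and}\quad|\hat R-R|\le t_n.$$
Reject when $\hat D>t_n+(\hat R+t_n)_+^{1/2}$. On the displayed event, this cannot happen if $D(P)=0$. If $D(P)>0$, then $\hat D\to D(P)$ and the threshold tends to zero, both in probability. ∎

### A.3 Proof for Proposition 3

**Polynomial approximation.** Let $\xi_1,\dots,\xi_K$ be independent with the Jackson density. This is an even, nonnegative trigonometric polynomial of degree at most $L$ on $[-\pi,\pi]$, with $\mathbb E|\xi_a|\lesssim1/(L+1)$. Define
$$Q(4\cos\theta_1,\dots,4\cos\theta_K)=\mathbb E\,h\big(4\cos(\theta_1+\xi_1),\dots,4\cos(\theta_K+\xi_K)\big).$$
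Then $Q$ is a polynomial of degree at most $L$ in each variable. It depends linearly on $h$, and $|Q|\le\|h\|_\infty$ on $[-4,4]^K$.

If $h$ is $1$-Lipschitz, then $|Q-h|\lesssim1/(L+1)$. The right side of the display is also $4$-Lipschitz in each $\theta_a$, so $|\partial_aQ|\le2$ on $[-2,2]^K$.

**Unbiased estimation.** For $j\le m$, let $U$ map the monomial $z_{a_1}\cdots z_{a_j}$ to the average of $Y_{i_1,a_1}\cdots Y_{i_j,a_j}$ over distinct indices $i_1,\dots,i_j$. Extend $U$ linearly and set $Th=UQ$. This is well defined because $KL\le m$. Since $\mathbb E\,UQ=Q(z)$, part (b) follows. If $L=0$, parts (a) and (c) are immediate, so assume $L\ge1$.

**Centred monomials.** Fix the labels and expand $Q(z)=\sum_\nu q_\nu(z-\bar Y)^\nu$ over multi-indices $\nu$. Put $Z_i=Y_i-\bar Y$. Expanding the products in the definition of $U$ gives, for $|\nu|=j$,
$$U[(z-\bar Y)^\nu]=\frac{\nu!}{j!\binom mj}\,[t^\nu]\prod_{i=1}^m\Big(1+\sum_at_aZ_{i,a}\Big),$$
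where $[t^\nu]$ extracts a coefficient.

For complex $w$ we have $|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$. Since $\sum_iZ_i=0$ and $\|Z_i\|_1\le2$, the product has modulus at most $e^{2m\varrho^2}$ when all $|t_a|=\varrho$. Apply Cauchy's estimate with $\varrho^2=j/(4m)$, and use $\nu!\le j!$ and $\binom mj\ge(m/j)^j$. This yields
$$|U[(z-\bar Y)^\nu]|\le(4ej/m)^{j/2}.\tag{1}$$
For $j=1$, the left side is zero.

**Taylor coefficients.** Let $R$ be a polynomial of degree at most $L$ in each variable, bounded by $B$ on $[-2,2]^K$. Bernstein's inequality, applied in each variable, gives
$$|R(2\cos\zeta_1,\dots,2\cos\zeta_K)|\le B\exp\Big(L\sum_a|\operatorname{Im}\zeta_a|\Big).$$
If $2\cos\zeta$ is within $\varrho$ of $[0,1]$, then $|\operatorname{Im}\zeta|\lesssim\varrho$. This is because $\arccos$ is Lipschitz near $[0,1/2]$ and its imaginary part grows logarithmically at infinity.

Thus $|R|\le Be^{CL\varrho}$ on the polydisc of radius $\varrho$ about $\bar Y$. Cauchy's estimate with $\varrho=j/L$ bounds every Taylor coefficient of order $j\ge1$ by
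$$B(CL/j)^j.\tag{2}$$

**Summation.** There are at most $K^j$ multi-indices of order $j$. Also, for $x>0$,
$$\sum_{j\ge1}(x/j)^{j/2}\le\sup_{j\ge1}(4x/j)^{j/2}\le e^x.$$
Combining (1) with (2) for $R=Q$ gives
$$|UQ|\le\|h\|_\infty\Big(1+\sum_{j\ge1}\Big(\frac{CL^2}{mj}\Big)^{j/2}\Big),$$
which proves (a).

For (c), a coefficient $q_\nu$ of order $i+1\ge2$ is at most, in modulus, a coefficient of order $i$ of some $\partial_aQ$. By (2), it is at most $2(CL/i)^i$. Hence
$$|UQ-Q(\bar Y)|\le\sum_{i\ge1}2K^{i+1}\Big(\frac{CL}i\Big)^i\Big(\frac{4e(i+1)}m\Big)^{(i+1)/2}\lesssim\frac1{\sqrt m}\sum_{i\ge1}\Big(\frac{C'L^2}{mi}\Big)^{i/2}.$$
Together with $|Q-h|\lesssim1/(L+1)$, this proves (c). ∎

### A.4 Proof for Theorem 4: Upper Bound

**Validity.** Condition on the first part of the data. If $D(P)=0$, Propositions 1 and 3(b) give $\mathbb ES_{\hat g}\le b_L$. Proposition 3(c) gives $|S_{\hat g}|\le B$. Hoeffding's inequality then bounds the rejection probability by $\alpha$.

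**Power.** Put $\beta=(2-p)/4$, and choose $c_0$ so that $\Lambda\lesssim n^{\beta/2}$. The choice of $L$ gives $b_L\lesssim r_{n,m}$ and $b_L\lesssim m^{-1/2}$.

Write $S_g=\psi_g(X,\bar Y)+R_g$. By Proposition 3(a) and (c),
$$|R_g-R_{g'}|\lesssim\Lambda\|g-g'\|_\infty,\qquad|R_g|\lesssim\Lambda/\sqrt m.$$
Applying Lemma 8 to the two summands separately,
$$\mathbb E\sup_g|\hat{\mathbb E}S_g-\mathbb ES_g|\lesssim\frac{1+\Lambda m^{-\beta}}{\sqrt n}.\tag{3}$$

If $m\ge\sqrt n$, then $\Lambda m^{-\beta}\lesssim1$. If $m<\sqrt n$, then
$$\frac{\Lambda m^{-\beta}}{\sqrt n}\lesssim m^{-1/2}n^{-1/4}\lesssim(m\log n)^{-1/2}.$$
So (3) is $O(r_{n,m})$. The rejection threshold is also $O(r_{n,m})$, because $B\lesssim1+\Lambda m^{-\beta}$.

By Markov's inequality, with probability at least $1-\alpha$ the uniform deviations on both parts are $O(r_{n,m})$. Since $\sup_g\mathbb ES_g\ge D(P)-b_L$, the mean of $S_{\hat g}$ on the second part is then at least $D(P)-Cr_{n,m}$. The test rejects once $D(P)$ exceeds a sufficiently large multiple of $r_{n,m}$. ∎

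### A.5 Proof for Theorem 4: Lower Bound

We work on an edge of the simplex and identify $t$ with $te_1+(1-t)e_2$. Then $\langle g^*(v),z-v\rangle$ becomes $\gamma(v)(z-v)$.

Choose $0<a<t_0<b<1$ close enough to $t_0$ that $\gamma(a)<0<\gamma(b)$ and
$$\gamma''(v)(z-v)-2\gamma'(v)\le0\qquad\text{for }v,z\in[a,b].$$
The map $v\mapsto\gamma(v)(z-v)$ is then concave on $[a,b]$, so it is minimised at an endpoint. The minimiser is $a$ when $z\ge z_0$ and $b$ when $z\le z_0$, where
$$z_0=\frac{\gamma(b)b-\gamma(a)a}{\gamma(b)-\gamma(a)}\in(a,b).$$
Put $\rho=\min\{z_0-a,b-z_0\}$ and $\tau=z_0(1-z_0)$.

Given $k$, $w\in[0,\rho]$ and $\mathbf x\in[-\rho,\rho]^k$, define $P_{\mathbf x}$ on disjoint cells, each carrying an atomless distribution, as follows.

| Cell | Unnormalised mass | $(f_1,f_2)$ | $\eta$ |
|---|---|---|---|
| $A_j^{\pm}$, $j\le k$ | $1/(2k)$ each | $(a,b)$ | $z_0\pm x_j$ |
| $B_a$ | $(z_0-a+w)/(2a)$ | $(a,a)$ | $0$ |
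| $B_b$ | $(b-z_0+w)/(2(1-b))$ | $(b,b)$ | $1$ |

The total mass $Z$ lies between $1$ and a constant. Neither the ensemble nor the law of $X$ depends on $\mathbf x$. Write $W=k^{-1}\sum_j|x_j|$.

**Lemma 9.** *If $W\ge w$, then $P_{\mathbf x}$ satisfies $H_0$. If $W<w$, then $D(P_{\mathbf x})\gtrsim w-W$.*

*Proof.* Each pair $A_j^\pm$ has an upper cell with $\eta=z_0+|x_j|$ and a lower cell with $\eta=z_0-|x_j|$.

Suppose $W\ge w$. Predict $a$ on a fraction $(z_0-a+w)/(z_0-a+W)$ of every upper cell. The unnormalised integral of $\eta-a$ over these points is $(z_0-a+w)/2$, which cancels the contribution of $B_a$. Likewise, predict $b$ on a fraction $(b-z_0+w)/(b-z_0+W)$ of every lower cell, which cancels $B_b$. On the rest of the cells $A_j^\pm$, predict $\eta\in[a,b]$. This selection is calibrated.

For the second claim, the description of the minimisers gives
$$\begin{aligned}2Z\,\mathbb E\psi_{g^*}&=\gamma(a)(z_0+W-a)+\gamma(b)(z_0-W-b)-\gamma(a)(z_0-a+w)+\gamma(b)(b-z_0+w)\\&=(\gamma(b)-\gamma(a))(w-W).\end{aligned}$$
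Now apply Proposition 1. ∎

**Lemma 10.** *Let $L\ge1$ be an integer, $0<\sigma\le\rho$ and $k\ge CL^2$. Suppose that, for every $w$, with probability at least $0.95$ over the features, one of the following holds:*

*(i) every pair $A_j^\pm$ receives at most $L$ labels;*

*(ii) $L\ge\log_2(100n)$, and every pair receives at most $\tau L/(4e\sigma^2)$ labels.*

*Then, for some $w$, no test that is valid on the family $\{P_{\mathbf x}:\mathbf x\in[-\sigma,\sigma]^k\}$ has power $1-\alpha$ at all of its members with $D\ge c\sigma/L$.*

*Proof.* There are probability measures $\mu_0,\mu_1$ on $[-\sigma,\sigma]$ with the same first $L$ moments and
$$4\delta:=\int|x|\,d\mu_0-\int|x|\,d\mu_1\gtrsim\sigma/L.$$
This is Lemma 1 of Cai and Low (2011), combined with Bernstein's lower bound for polynomial approximation of $|x|$.

Let $w$ be the midpoint of the two integrals, and draw the $x_j$ independently from $\mu_0$ or from $\mu_1$. By Chebyshev's inequality and $k\ge CL^2$, we have $W\ge w$ under $\mu_0$ and $W\le w-\delta$ under $\mu_1$, each with probability at least $0.95$. By Lemma 9, a test with the stated properties would have rejection probabilities under the two mixtures that differ by at least $1-2\alpha-0.1\ge0.4$.

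We show that the mixtures are closer than this. Condition on the features, which have the same law under both. Different pairs are then independent. Consider a pair with parameter $x$ and $N$ binary labels $y_i$. Its likelihood ratio against independent Bernoulli$(z_0)$ labels is
$$\prod_{i\le N}\Big(1\pm x\,\frac{y_i-z_0}\tau\Big),$$
with signs determined by the features. Under the reference law, the variables $(y_i-z_0)/\tau$ are independent and centred, with variance $1/\tau$. By orthogonality and moment matching, the squared $L^2$ distance between the two mixed likelihood ratios is at most
$$4\sum_{j>L}\binom Nj\Big(\frac{\sigma^2}\tau\Big)^j.$$

In case (i), this is zero. In case (ii), the bound $\binom Nj\le(eN/j)^j$ makes it at most $4\sum_{j>L}4^{-j}$, so the total variation distance for the pair is at most $2^{-L}$. At most $n$ pairs receive labels. The mixtures are therefore within $0.05+0.01$ in total variation, a contradiction. ∎

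We now derive the three terms of the rate. For the first two, take $k$ so large that, with probability at least $0.95$, no two instances fall in the same pair. Each pair then receives at most $m$ labels.

- Taking $L=m$ and $\sigma=\rho$ in case (i) gives $\varepsilon^*\gtrsim1/m$.
- Take $L=\lceil\log_2(100n)\rceil$. If $L\le m$, case (ii) with $\sigma=\min\{\rho,\sqrt{\tau/(4e)}\}\sqrt{L/m}$ gives $\varepsilon^*\gtrsim(m\log n)^{-1/2}$. If $L>m$, this term is already $O(1/m)$.
- Let both members predict $b$ everywhere. Take two atomless cells, with $\eta=1$ on the first and $\eta=0$ on the second. Giving the first cell mass $b$ satisfies $H_0$. Giving it mass $b+c/\sqrt n$ yields $D\ge c\gamma(b)/\sqrt n$. For every $m$, the Kullback–Leibler divergence between the two data laws is $O(c^2)$. Pinsker's inequality with small $c$ gives $\varepsilon^*\gtrsim n^{-1/2}$. ∎

### A.6 Proof for Theorem 5

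**Upper bound.** Use half of the data to form $\hat\eta$ by averaging labels over cubes of side $h\asymp n^{-1/(2s+d)}$. A cube of mass $q$ contributes $O(qh^s+\sqrt{q/n})$ to $\mathbb E\|\hat\eta(X)-\eta(X)\|$. By Cauchy–Schwarz, the total is
$$O\big(h^s+(nh^d)^{-1/2}\big)=O\big(n^{-s/(2s+d)}\big).$$
By Proposition 1 and Lemma 8, the statistic $\sup_g\hat{\mathbb E}\psi_g(X,\hat\eta(X))$ on the other half estimates $D(P)$ with mean absolute error of the same order. Threshold it and apply Markov's inequality.

**Lower bound.** Use the family of Appendix A.5 with $k=\lceil n^{d/(2s+d)}\rceil$. Take the cells $A_j^\pm$ to be small cubes with first coordinate in $[3/8,5/8]$ and mutual distances at least $ck^{-1/d}$. Place $B_a$ and $B_b$ where the first coordinate is at most $1/8$ and at least $7/8$, respectively.

Let $\sigma=c'k^{-s/d}$ with $c'$ small. The scalar function $\eta$ is then $s$-Hölder with constant $4$ on the union of the cells. McShane's extension, clipped to $[0,1]$, preserves this constant. The corresponding vector-valued function has constant $4\sqrt2<6$.

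For large $n$, a Chernoff bound shows that, with probability at least $0.95$, every pair receives at most $2n/k$ labels. Since $\sigma^2n/k\lesssim1$, Lemma 10(ii) applies with $L=\lceil\log_2(100n)\rceil$. It gives a separation of order $\sigma/L$. ∎

### A.7 Proof for Theorem 6

Let $t=c\varepsilon$ and $J=\lceil2\log_2(1/t)\rceil$. At each level $j=0,\dots,J$, draw
$$n_j=\big\lceil t^{-2}\,2^{-j(2-p)/2}\,2^{(J-j)p/4}\big\rceil$$
fresh instances with $2^j$ labels each. Write $\bar Y_l$ for the mean of an instance's first $l$ labels. Define
$$h_{g,0}=\psi_g(X,\bar Y_1),\qquad h_{g,j}=\psi_g(X,\bar Y_{2^j})-\psi_g(X,\bar Y_{2^{j-1}}).$$

The expectations telescope to $\mathbb E\psi_g(X,\bar Y_{2^J})$, which is within $2^{-J/2}\le t$ of $\mathbb E\psi_g(X,\eta(X))$. Moreover, $\mathbb E\sup_gh_{g,j}^2\lesssim2^{-j}$.

Let $\hat D=\sup_g\sum_j\hat{\mathbb E}_jh_{g,j}$, where $\hat{\mathbb E}_j$ averages over level $j$. Lemma 8 gives
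$$\mathbb E|\hat D-D(P)|\lesssim t+\sum_j\frac{2^{-j(2-p)/4}}{\sqrt{n_j}}\le t+t\sum_j2^{-(J-j)p/8}\lesssim t.$$
For small $c$, rejecting when $\hat D>\varepsilon/2$ therefore has both error probabilities at most $\alpha$. The number of labels is
$$\sum_j2^jn_j\le2^{J+1}+t^{-2}\sum_j2^{jp/2+(J-j)p/4}\lesssim t^{-2-p}.\qquad∎$$

### A.8 Proof for Theorem 7

**Upper bounds.** The Lipschitz class has entropy exponent $p=K-1$. Truncating Dudley's integral at $n^{-1/p}$ replaces the bound of Lemma 8 by $CBn^{-1/p}\ell_n$.

The statistic $\sup_g\hat{\mathbb E}\psi_g(X,\bar Y)$ thus estimates $D(P)$ with mean absolute error $O(n^{-1/p}\ell_n+m^{-1/2})$. Thresholding it gives the general upper bound.

If $m\le n^{1/p}$, run Algorithm 1 with $c_0$ small enough that $\Lambda\lesssim n^{1/(4p)}$. The left side of (3) is then at most
$$C\Lambda n^{-1/p}\ell_n\lesssim m^{-1/2}n^{-1/(4p)}\ell_n\lesssim r_{n,m}.$$
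The threshold is also $O(r_{n,m})$, and the rest of Appendix A.4 applies unchanged.

**Lower bounds.** Appendix A.5 does not use Assumption 2, so $\varepsilon^*\gtrsim r_{n,m}$. For the remaining term, we may assume that $n$ is large.

We use the bigness lower bound of Aliakbarpour et al. (2019). It states that there is $\varepsilon_0>0$ and, for every large $k$, a threshold $\theta\le1/k$ with the following property. Distinguishing
$$\min_jq_j\ge\theta\qquad\text{from}\qquad\sum_j(\theta-q_j)_+\ge\varepsilon_0$$
with success probability $2/3$ requires $\Omega(k/\log k)$ samples from a distribution $q$ on $k$ points.

Let $u=e_1-e_2$ and $\kappa=1/(4K)$. Choose $v_1,\dots,v_k\in\Delta$ with all coordinates at least $1/(2K)$ and mutual distances at least $6h$, where $h\asymp k^{-1/(K-1)}$ and $h\le\kappa$. For each $j$ and each sign, create two atomless cells.

| Type | Unnormalised mass | Credal set | $\eta$ |
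|---|---|---|---|
| Precise | $\theta$ | $\{v_j\pm hu\}$ | $v_j\pm(\kappa+h)u$ |
| Imprecise | $q_j$ | $[v_j-hu,\,v_j+hu]$ | $v_j\mp(\kappa-h)u$ |

The total mass is $2k\theta+2\le4$. One sample from $q$ suffices to simulate one instance with any number of labels.

Suppose all $q_j\ge\theta$. Predict $v_j\pm hu$ on mass $\theta$ of the corresponding imprecise cell. Its residual $\mp\kappa u$ cancels that of the precise cell. Predict $v_j$ on the remainder, where the two signs cancel each other. Hence $H_0$ holds.

Suppose instead that $\sum_j(\theta-q_j)_+\ge\varepsilon_0$. For $|t|\le h$, set $\phi(v_j+tu)=t\,\mathbf 1\{q_j<\theta\}$. This function is $1$-Lipschitz on the union of the segments. Extend it to a $1$-Lipschitz function on $\Delta$ bounded by $1$, and let $g=\phi u/2\in\mathcal G$.

If $q_j\ge\theta$, then $\psi_g=0$ on the cells with index $j$. If $q_j<\theta$, then $\psi_g=h\kappa$ on the precise cells, while on the imprecise cells
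$$\psi_g=\min_{|t|\le h}t\big(\mp(\kappa-h)-t\big)=-h\kappa.$$
Proposition 1 gives $D(P)\ge h\kappa\varepsilon_0/2$. With $k=\lceil Cn\log n\rceil$ and $C$ large, a valid test with power $1-\alpha$ at this separation would contradict the bigness bound. Therefore $\varepsilon^*(n,m)\gtrsim(n\log n)^{-1/(K-1)}$. ∎
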